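# Minimax optimality of exact nested sampling for log-concave likelihoods on a high-dimensional ball

Claude

*Autonomous unpublished manuscript*

## Summary

Chopin & Robert (2010) found in a Gaussian example that nested sampling needs of order $d^2/\eta^2$ exact draws from the constrained prior to reach error $\eta$ in dimension $d$. We show that this cannot be improved in the worst case over log-concave likelihoods, even by using the locations of the draws. Let the prior be uniform on a ball, and let the evidence be at least $e^{-h}$ times the maximal likelihood. As $d,h\to\infty$, any algorithm based on $n$ constrained or posterior draws, with $n\ge h^2$ at most polynomial in $d$, has worst-case mean squared error at least $\{1-o(1)\}h^2/n$ for the log-evidence. Nested sampling attains this bound, including the constant, when $\log n=o(h)$ and $h^2=o(n)$. If $h\log n=o(d)$, the same bound holds for algorithms that may also evaluate the likelihood and its gradient anywhere in the ball.

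## 1. Introduction

Nested sampling (Skilling, 2006) estimates the evidence
$$
Z=\int L(\theta)\,\pi(\mathrm d\theta)
$$
of a model with prior $\pi$ and likelihood $L$ by drawing from the prior under increasingly severe constraints $L(\theta)\ge l$. Chopin & Robert (2010) proved a central limit theorem for the estimator. They also showed, in a Gaussian example, that its variance and its number of iterations are both proportional to the dimension $d$. An error $\eta$ therefore takes of order $d^2/\eta^2$ constrained draws, or $d^3/\eta^2$ operations.

There is reason to suspect that this is wasteful. The estimator keeps one number from each draw, its likelihood, and discards the $d$ coordinates. In the Gaussian example the contours are spheres, so anyone who knows this can read the mass inside a contour from a single point on it. For any log-concave likelihood the contours bound convex sets, and one might hope to learn their volumes from the positions of the draws, from gradients, or from a posterior sample.

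We show that, in the worst case, convexity permits no such gain. Suppose that $\log(\max L/Z)\le h$. Our first theorem says that no algorithm based on polynomially many constrained and posterior draws improves asymptotically on the mean squared error $h^2/n$ of nested sampling, even by a constant factor. The algorithm may choose its thresholds adaptively and use the positions in any way. The theorem covers $h$ proportional to $d$, and gives the order $d^2/\eta^2$ with no logarithmic loss. Our second theorem obtains the same constant when evaluations of $L$ and its gradient are also allowed, provided that $h\log n=o(d)$. Both concern the uniform prior on a ball.

The Poisson structure behind the error of nested sampling is well understood (Guyader et al., 2011; Huber & Schott, 2014; Walter, 2017), but those analyses use the likelihood values alone. So does the lower bound of Kolmogorov (2018) for tempered draws. Under convexity, Rademacher & Vempala (2008) proved that estimating a volume to constant accuracy takes nearly $d^2$ membership queries. Ge et al. (2020) proved that $d^{1-o(1)}/\eta^{2-o(1)}$ gradient queries are needed for normalising constants, already for smooth, strongly log-concave densities. Recent membership lower bounds for related tasks are due to Vempala (2026) and Liu et al. (2026). These query bounds do not allow exact draws, and do not identify a sharp constant.

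The closest earlier work is Eldan (2011), who showed that polynomially many uniform points from a single convex body do not determine its volume. We borrow two of his ideas: cutting a body with a Poisson process of half-spaces, and matching the radial distributions of bodies with different volumes. In our problem the algorithm can sample from every contour of a convex function, so the volume can be estimated, and the task is to find exactly how well. This requires matching the radial distributions at all levels at once, while keeping the whole function convex.

## 2. Models and algorithms: A description

### 2.1. Models and calls

Throughout, $\pi$ is uniform on the unit ball $B$ of $\mathbb R^d$. Let $\mathcal M(d,h)$ be the class of likelihoods $L=e^{-U}$ such that $U:\mathbb R^d\to[0,\infty)$ is convex, $U(0)=0$, and $Z\ge e^{-h}$. The mode and the maximal likelihood are thus known. In the example of Chopin & Robert (2010, §4.2), whose prior is Gaussian, $\log(\max L/Z)$ equals $(d/2)\log 2$.

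We consider three kinds of call.

- A *constrained draw* takes a threshold $l\in[0,1]$ and returns $\theta\sim\pi(\cdot\mid L\ge l)$ with $L(\theta)$. If the constraint has probability zero, it returns the mode.
- A *posterior draw* returns $\theta\sim L\pi/Z$ with $L(\theta)$.
- An *evaluation* takes $\theta\in B$ and returns $L(\theta)$ and the subdifferential of $U$ at $\theta$.

Draws are exact and use fresh randomness. An algorithm may be randomised, may choose each call in the light of earlier answers, and may compute without limit. Define
$$
R=\inf_{\text{algorithms}}\ \sup_{L\in\mathcal M(d,h)}E(\log\widehat Z-\log Z)^2 ,
$$
where the algorithms make $n$ calls. We write $R_{\rm draw}$ when only draws are allowed. We write $R_{\rm full}$ when all three calls are allowed and draws also return the subdifferential. Clearly $R_{\rm full}\le R_{\rm draw}$.

The first class contains exact dynamic nested sampling (Higson et al., 2019), reverse importance sampling from exact posterior draws (Gelfand & Dey, 1994), and any geometric post-processing of a nested sampling run. The second also contains importance sampling, bridge sampling (Meng & Wong, 1996), and Markov chain methods driven by likelihood values or gradients.

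### 2.2. The error of nested sampling

Nested sampling starts from $N$ prior draws. At iteration $i$ it removes the point $\theta_i$ of lowest likelihood and replaces it with a constrained draw at threshold $L(\theta_i)$. After $j$ iterations it reports
$$
\widehat Z_j=\sum_{i=1}^j\{e^{-(i-1)/N}-e^{-i/N}\}L(\theta_i).
$$
We need a uniform version of the familiar error estimate.

**Lemma 1.** *Let $h\ge1$, $N\ge32h$ and $j=\lceil N(h+\log N)\rceil$. For an absolute constant $C$ and every $L\in\mathcal M(d,h)$,*
$$
E\{\log\max(\widehat Z_j,e^{-h})-\log Z\}^2\le (h+1)/N+C(h/N)^{3/2}.
$$

The proof is in Appendix 1. With $N=\lfloor n/(h+\log n+2)\rfloor$, the algorithm makes at most $n$ calls. Its mean squared error is then at most $\{1+o(1)\}h^2/n$, provided that
$$
\log n=o(h),\qquad h^2=o(n). \tag{1}
$$

## 3. Lower bounds

### 3.1. Main results

In what follows, $h$ and $n$ depend on $d$, and limits are taken as $d\to\infty$.

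**Theorem 1.** *Suppose that $h\to\infty$ and $h^2\le n\le d^p$ for some fixed $p$. Then*
$$
\liminf\ nR_{\rm draw}/h^2\ge1 .
$$

**Theorem 2.** *Suppose that $h\to\infty$, $h^2\le n$ and $h\log n=o(d)$. Then*
$$
\liminf\ nR_{\rm full}/h^2\ge1 .
$$

If (1) also holds, then in either theorem the minimax risk is asymptotic to $h^2/n$, and it is attained by nested sampling with a constant number of live points. The hard likelihoods are described in §§4 and 5, and the proofs are completed in Appendices 4 and 5.

### 3.2. Dependence on the dimension

Let $n_{\rm draw}$ and $n_{\rm full}$ be the smallest numbers of calls for which the respective risks are at most $\eta^2$.

**Corollary 1.** *Let $h=cd$ and $d^{-p}\le\eta\le1/2$, with $c,p>0$ fixed. Then*
$$
\liminf\ \frac{\eta^2 n_{\rm draw}}{c^2d^2}\ge1,\qquad
\liminf\ \frac{(\eta\log d)^2\,n_{\rm full}}{d^2}>0 .
$$
*If $\eta\to0$, then $n_{\rm draw}\sim c^2d^2/\eta^2$, and nested sampling attains this value.*

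The statements about $n_{\rm draw}$ follow by applying Theorem 1 and Lemma 1 at $n\sim(1\mp\delta)h^2/\eta^2$, for small $\delta>0$. Suppose that the statement about $n_{\rm full}$ failed along a subsequence. Put $n=\max(n_{\rm full},\lceil d/\eta^2\rceil)$ and $h'=2\eta n^{1/2}$. Then $h'\to\infty$, $h'^2\le n$ and $h'\log n=o(d)$. Theorem 2 gives a risk of at least $\{4-o(1)\}\eta^2$ on the subclass $\mathcal M(d,h')$, a contradiction.

If a call costs of order $d$ operations, as Chopin & Robert assume, their cost $d^3/\eta^2$ is therefore optimal on this class among algorithms based on draws. Evaluations and gradients can save at most a factor of order $(\log d)^2$.

## 4. Random polyhedral likelihoods

### 4.1. Construction

A *piece* is an affine function $\ell(\theta)=\rho\, g^{\rm T}\theta-b$, with $\rho>0$, $g\in\mathbb R^d$ and $b\ge0$. Take an exponent $\alpha$ and a measure $\nu$ on $[0,\infty)$ with $\int(1+b)^{-\alpha}\nu(\mathrm db)<\infty$. They define a measure on pieces, the image of
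$$
\mathcal N_d(0,I_d)(\mathrm dg)\ \alpha\rho^{-\alpha-1}\mathrm d\rho\ \nu(\mathrm db)\big/E\{(g_1)_+^\alpha\}. \tag{2}
$$
For $u\ge1$ let $H(\theta,u)=\{\ell:\ell(\theta)>u\}$. Integrating over $\rho$ and then $g$ shows that (2) gives this set the mass
$$
|\theta|^\alpha\int(u+b)^{-\alpha}\,\nu(\mathrm db). \tag{3}
$$

Let $\mu$ be a finite sum of measures of the form (2), all with exponents at least $a\ge2$, and write $\Lambda(\theta,u)=\mu\{H(\theta,u)\}$. Let $\Pi$ be a Poisson process with intensity $\mu$, and set
$$
F(\theta)=\max\Big\{1,\ \sup_{\ell\in\Pi}\ell(\theta)\Big\},\qquad L=\exp\{-\beta(F-1)\},\qquad \beta=dn^2 .
$$
On any bounded set, almost surely only finitely many pieces exceed $1/2$ somewhere. Hence $F$ is finite and convex, and $F(0)=1$. A likelihood constraint takes the form $F\le u$, for a *level* $u\in[1,\infty]$. Its prior mass and expected prior mass are
$$
X(u)=\pi(F\le u),\qquad \bar X(u)=\int e^{-\Lambda(\theta,u)}\,\pi(\mathrm d\theta).
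$$

Since every piece has $\ell(0)\le0$, the inequality $F(\theta)\le u$ implies $F(\theta/u)=1$. Thus $X(u)\le u^dX(1)$, and
$$
X(1)\le Z=\int_0^\infty\beta e^{-\beta y}X(1+y)\,\mathrm dy\le X(1)/(1-n^{-2}). \tag{4}
$$
In particular, the posterior is within $n^{-2}$ in total variation of the constrained prior at level $1$.

### 4.2. The averaged experiment

A piece is *active* at $\theta$ if $\ell(\theta)=F(\theta)$. The *record* of an algorithm consists of its internal randomness and, for each call, the point $\theta_i$, the value $F_i=F(\theta_i)$ and the active pieces. It determines everything that the algorithm sees, including subdifferentials.

The *averaged experiment* generates a record as follows.

- A draw at level $u$ takes $\theta\sim\pi$ and a fresh copy of $\Pi$, conditions the pair jointly on $F(\theta)\le u$, and reports the result at $\theta$. A posterior draw is treated as a draw at level $1$.
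- An evaluation is answered from the pieces reported so far, together with a fresh Poisson process of intensity $\mu$ outside the explored set $\mathcal E=\bigcup_iH(\theta_i,F_i)$. The union is over earlier calls.

**Lemma 2.** *Let $\gamma=n^{-12}$. Suppose that $\bar X(1)\ge e^{-n}$ and that, for some $m>0$ and all $u\in[1,\infty]$,*
$$
2m(3/4)^{a/2}\le\gamma,\qquad e^{m-d/8}\le\gamma,\qquad
\int e^{-\max\{m,\Lambda(\theta,u)\}}\pi(\mathrm d\theta)\le\gamma\bar X(u). \tag{5}
$$
*If evaluations are allowed, suppose also that $\Lambda(\theta,1)\le m$ on $B$. Then $\log Z=\log\bar X(1)+O(n^{-2})$ with probability $1-O(n^{-2})$. For every algorithm making $n$ calls, the law of its record on the random likelihood is within $O(n^{-1})$ in total variation of its law in the averaged experiment. The implied constants are absolute.*

The reason is that draws point in nearly orthogonal directions, and so explore nearly disjoint sets of pieces. The proof is in Appendix 2.

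### 4.3. From information to risk

Now let the intensity depend on a real parameter $\vartheta$. In an averaged draw at level $u$, the point $\theta$ has density $e^{-\Lambda(\theta,u)}/\bar X(u)$ with respect to $\pi$. Given $\theta$, the value $F$ is a survival time that runs downwards from $u$, has hazard $-\partial_u\Lambda$, and is censored at $1$. Adding the marginal and conditional Fisher informations, the latter given by the usual formula for a censored survival time, shows that $(\theta,F)$ carries information
$$
\operatorname{var}\{\partial_\vartheta\Lambda(\theta,u)\}
+E\Big[1_{F>1}\big\{\partial_\vartheta\log(-\partial_u\Lambda)(\theta,F)\big\}^2\Big]. \tag{6}
$$
The first term is the information in the position of the draw. We shall make it vanish, while keeping the second at most $1+o(1)$.

**Lemma 3.** *Let $h\to\infty$ and $n\ge h^2$. Suppose that for each fixed $A>0$ and all large $d$ there are intensities $\mu_\vartheta$, $|\vartheta|\le An^{-1/2}$, that satisfy the assumptions of Lemma 2. Suppose also that, uniformly in $\vartheta$:*

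*(i) $\bar X_\vartheta(1)\ge e^{1-h}$ and $\partial_\vartheta\log\bar X_\vartheta(1)=-h\{1+o(1)\}$;*

*(ii) in the averaged experiment, uniformly over the past and the call, the answer supplied to the algorithm has a density continuously differentiable in $\vartheta$, with centred score and Fisher information at most $1+o(1)$.*

*Then $\liminf nR/h^2\ge1$ for the corresponding class of algorithms.*

The proof, by the van Trees inequality, is in Appendix 3.

## 5. Two least favourable families

### 5.1. An unknown number of pieces

For Theorem 2 we use one component (2), with exponent $a=100\log n$. The measure $\nu$ is a point mass at zero of size $(1+\vartheta)h'$, where $h'=h-A-1$. Then
$$
\Lambda(\theta,u)=(1+\vartheta)h'(|\theta|/u)^a. \tag{7}
$$
Each call reveals at most one new piece, which is worth one exponential observation of rate $1+\vartheta$. When $ha=o(d)$, the draws lie so close to the boundary of $B$ that their radii add almost nothing.

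For $h$ of order $d$ this construction fails. The draws move into the interior of $B$, and their radii reveal $\vartheta$ much faster than their likelihood values do.

### 5.2. A change of volume that the radii do not show

For Theorem 1 with $h>d^{9/10}$, we combine several exponents so that their effects on the radius cancel. Fix an integer $k>2p$, and put
$$
a=d^{1/2},\qquad D=d/a,\qquad t_0=d^{4/5},\qquad t_1=h-t_0 .
$$
Index the levels by $t=t_1-(d/2)\log u\in[-\infty,t_1]$, and write $x=|\theta|^ae^{t/D}$. Define
$$
Q(x)=\frac1k\sum_{j=1}^k\frac{x^j}{j},\qquad P(x)=1-(1-x)^k=\sum_{j=1}^k\omega_jx^j .
$$
We construct an intensity for which
$$
\Lambda(\theta,u)=DQ(x)+\vartheta\chi(t)P(x), \tag{8}
$$
where $\chi$ rises from about $0$ to about $h$ with slope at most one. For $t\ge0$ the draws have $x$ within about $D^{-1/2}$ of $1$, where $P$ is flat to order $k$. The parameter therefore multiplies the mass inside the contour by about $e^{-\vartheta\chi(t)}$, with almost no effect on the distribution of the radius.

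Convexity restricts how $\Lambda$ can depend on the level: by (3), each component is smoothed in $\log u$ by a kernel that depends on its exponent. Unequal smoothing would destroy the cancellation in $P$. We avoid this by first smoothing each component with the kernels of all the others.

Let $W_1,\ldots,W_k$ be independent, with $W_j$ the ratio of two independent gamma variables of shape $ja/2$. Put $\xi_j=-(d/2)\log W_j$ and $\xi=\sum_j\xi_j$, and define
$$
\chi_0(t)=\min\{(t-t_0)_+,\,t_1-t_0\},\qquad
\chi(t)=E\chi_0(t+\xi),\qquad \kappa_j(t)=E\chi_0(t+\xi-\xi_j).
$$
The $j$th component has exponent $ja$ and
$$
\nu_j(\mathrm db)=e^{jt_1/D}\Big\{\frac D{jk}+\vartheta\omega_j\kappa_j\Big(t_1-\frac d2\log b\Big)\Big\}
\frac{b^{ja/2-1}\,\mathrm db}{\mathrm{Beta}(ja/2,ja/2)} .
$$
This measure is positive for large $d$, because $0\le\kappa_j\le h$ and $|\vartheta|h\le A$.

The density of $W_j$ is $w^{ja/2-1}(1+w)^{-ja}/\mathrm{Beta}(ja/2,ja/2)$. Substituting $b=uw$ in (3) therefore gives
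$$
x^j\{D/(jk)+\vartheta\omega_jE\kappa_j(t+\xi_j)\}.
$$
Since $E\kappa_j(t+\xi_j)=\chi(t)$ for every $j$, summing gives (8) exactly.

## 6. Discussion

Within the ranges of Theorems 1 and 2, and under (1), nested sampling loses nothing in the minimax sense by ignoring the geometry of a log-concave problem. This is a worst-case statement. The hard likelihoods are not smooth and have a flat top, and much faster methods exist for well-conditioned models (Ge et al., 2020).

Exact draws from the tempered posteriors, proportional to $L^s\pi$, are not among our calls, and they could not be added. Since $E|g|^\alpha\le2d^{\alpha/2}E\{(g_1)_+^\alpha\}$, the expected number of pieces exceeding $u$ somewhere on $B$ is at most twice the value of $\Lambda$ at radius $d^{1/2}$. In both families this tends to zero at $u=d^2e^{2h/d}$. The lower bounds thus persist under the restriction $U\le d^3n^2e^{2h/d}$ on $B$, a polynomial bound in the setting of Corollary 1. For such likelihoods, the annealing scheme of Lovász & Vempala (2006) needs only $d/\eta^2$ tempered draws, up to logarithmic factors. On this class, a tempered draw is therefore worth nearly $d$ constrained draws.

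One gap remains. When $h$ is proportional to $d$ and evaluations are allowed, our upper and lower bounds differ by a factor $(\log d)^2$, and we do not know which is sharp.

## Appendix 1

### Proof of Lemma 1

For $0<l<1$ put $\tau(l)=-\log\pi(L>l)$. By convexity, $\pi(L=l)=0$. If the algorithm runs indefinitely, the number of removed points with likelihood at most $l$ is therefore $\mathcal P\{N\tau(l)\}$, for a unit Poisson process $\mathcal P$ (Guyader et al., 2011). Hence
$$
\widehat Z_\infty=\int_0^1e^{-\mathcal P\{N\tau(l)\}/N}\,\mathrm dl=Z\int e^{-M(t)}\zeta(\mathrm dt),\qquad M(t)=\mathcal P(Nt)/N-t,
$$
where $\zeta$ is the image under $\tau$ of the probability measure $e^{-\tau(l)}\mathrm dl/Z$. We have $\zeta(t,\infty)\le e^{h-t}$, so $\zeta$ is stochastically smaller than $h$ plus a standard exponential variable.

Let $Y=\log(\widehat Z_\infty/Z)$. Then $-\int M\,\mathrm d\zeta\le Y\le\int(e^{-M}-1)\,\mathrm d\zeta$, and so
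$$
Y^2\le\int M^2e^{2|M|}\,\mathrm d\zeta\le\int(M^2+2|M|^3e^{2|M|})\,\mathrm d\zeta .
$$
The Poisson moments give $EM(t)^2=t/N$, $EM(t)^4\le4(t+1)^2/N^2$ and $Ee^{8|M(t)|}\le2e^{64t/N}$. By Hölder's inequality, the last integrand has expectation at most
$$
t/N+C\{(t+1)/N\}^{3/2}e^{16t/N}.
$$
This increases with $t$. Since $N\ge32h$, we obtain $EY^2\le(h+1)/N+C(h/N)^{3/2}$.

Raising $\widehat Z_\infty$ to $e^{-h}$ when it is smaller cannot increase the error. Finally, $0\le\widehat Z_\infty-\widehat Z_j\le e^{-h}/N$, so stopping at iteration $j$ changes the logarithm of the raised estimate by at most $1/N$. This is absorbed in $C$. ∎

## Appendix 2

### Proof of Lemma 2

By (4), we may replace posterior draws with draws at level $1$, at a cost of $1/n$ in total variation.

*Step 1: overlaps.* Call $\theta,\theta'$ *separated* if $\theta^{\rm T}\theta'\le|\theta||\theta'|/2$. For separated points,
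$$
\mu\{H(\theta,u)\cap H(\theta',u')\}\le(3/4)^{a/2}\{\Lambda(\theta,u)+\Lambda(\theta',u')\}. \tag{A1}
$$
This is trivial if either point is zero. Otherwise, fix a component and a value of $b$, and let $w=\theta/(u+b)$ and $w'=\theta'/(u'+b)$ have directions $e$ and $e'$. The intersection has mass $E\{\min(g^{\rm T}w,g^{\rm T}w')_+^\alpha\}/E\{(g_1)_+^\alpha\}$. Now
$$
\min(g^{\rm T}w,g^{\rm T}w')_+\le\max(|w|,|w'|)\{g^{\rm T}(e+e')/2\}_+,\qquad |e+e'|^2/4\le3/4 .
$$
Integrating over $b$ and summing over components proves (A1). By (5), its right-hand side is at most $\gamma$ when both values of $\Lambda$ are at most $m$.

The set $B_u=\{\theta\in B:\Lambda(\theta,u)\le m\}$ is rotation invariant, and $\pi(B_u)\le e^m\bar X(u)$. The fraction of the unit sphere having inner product above $1/2$ with a given unit vector is at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). Hence, for every $\theta$,
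$$
\pi\{\theta'\in B_u:\ \theta'\text{ is not separated from }\theta\}\le\gamma\bar X(u). \tag{A2}
$$

*Step 2: concentration.* Call $\theta$ *regular* if $\Lambda\{\theta,F(\theta)\}\le m$. Equivalently, $F(\theta)\ge u_\theta$, where $u_\theta=\min\{v\ge1:\Lambda(\theta,v)\le m\}$. A regular point with $F(\theta)\le u$ lies in $B_u$. Define
$$
\begin{aligned}
Y_1(u)&=\pi\{\theta\text{ not regular}:F(\theta)\le u\},\\
Y_2(u)&=\pi\{\theta\in B_u:F(\theta)\le u\},\\
Y_3(u)&=\sum_{\ell\in\Pi}\big[\pi\{\theta\text{ regular}:\ell(\theta)=F(\theta)\le u\}\big]^2 .
\end{aligned}
$$
Then $Y_2\le X\le Y_1+Y_2$. A fixed point fails to be regular with probability at most $e^{-m}$, so (5) gives
$$
EY_1\le\gamma\bar X,\qquad (1-\gamma)\bar X\le EY_2\le\bar X .
$$

For separated $\theta,\theta'\in B_u$, inequality (A1) gives
$$
\operatorname{pr}\{F(\theta)\le u,\ F(\theta')\le u\}\le e^{\gamma-\Lambda(\theta,u)-\Lambda(\theta',u)}. \tag{A3}
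$$
For the other pairs in $B_u^2$, this probability is at most $e^{-\Lambda(\theta,u)}$. By (A2), its integral over those pairs is at most $\gamma\bar X^2$. Therefore $\operatorname{var}Y_2\le3\gamma\bar X^2$.

At a fixed point, at most one piece is active almost surely. Thus $EY_3$ is the integral over $B_u^2$ of the probability that both points are regular, satisfy $F\le u$, and share an active piece. Pairs that are not separated again contribute at most $\gamma\bar X^2$.

For a separated pair, this event requires $H(\theta,u)\cup H(\theta',u)$ to be empty. Up to a null event, it also requires a piece outside that union but in $H(\theta,u_\theta)\cap H(\theta',u_{\theta'})$. These two requirements are independent, and the second has probability at most $\gamma$ by (A1). With (A3), we obtain $EY_3\le3\gamma\bar X^2$.

Put $\varepsilon=n^{-3}$. Since $\bar X$ is continuous and $\bar X(1)\ge e^{-n}$, there is a grid of at most $n^4+2$ levels, including $1$ and $\infty$, along which $\log\bar X$ has increments at most $\varepsilon$. Apply the Markov and Chebyshev inequalities at these levels, and use the monotonicity of $X$, $Y_1$ and $Y_3$ between them. This gives an event $G$, depending only on $\Pi$, of probability $1-O(n^4\gamma/\varepsilon^2)=1-O(n^{-2})$, on which
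$$
X/\bar X=1+O(\varepsilon),\qquad Y_1/\bar X=O(\varepsilon),\qquad Y_3^{1/2}/\bar X=O(\varepsilon) \tag{A4}
$$
at all levels. Together with (4), this proves the first assertion.

*Step 3: a reference experiment.* Let $\operatorname{pr}_0$ be the joint law of $\Pi$ and the record when every draw is replaced with an evaluation at an independent prior point. The algorithm continues arbitrarily after an impossible answer. The true joint law has density
$$
\prod_{\text{draws }i}1_{F_i\le u_i}/X(u_i)
$$
with respect to $\operatorname{pr}_0$, where $u_i$ is the requested level. On $G$ this is at most $e^{O(n\varepsilon)}J$, where
$$
J=\prod_{\text{draws }i}1_{F_i\le u_i}/\bar X(u_i)
$$
depends only on the record.

Under $\operatorname{pr}_0$, given the past record, $\Pi$ consists of the reported pieces and a Poisson process of intensity $\mu$ outside $\mathcal E$. This follows by induction. A call at $\theta$ scans the sets $H(\theta,v)\setminus\mathcal E$ as $v$ decreases. It stops at the first new piece, or when $v$ reaches the larger of $1$ and the values at $\theta$ of the reported pieces. The unscanned part remains Poisson.

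Thus evaluations have the same conditional law as in the averaged experiment. Also, each call reports at most one new piece almost surely, under $\operatorname{pr}_0$ and hence under the true law.

*Step 4: comparison.* Call a record *clean* if every drawn point is regular, is separated from all earlier points, and has no previously reported piece active. Given $\Pi\in G$ and the past, (A2) and (A4) show that a true draw violates one of these conditions with probability $O(\varepsilon+n\gamma+n\varepsilon)$. The record is therefore clean with probability $1-O(n^{-1})$.

Under $\operatorname{pr}_0$, given the past and $\theta$, the outcome that a new piece $\ell$ is active has measure at most
$$
\exp\big[-\mu\{H(\theta,\ell(\theta))\setminus\mathcal E\}\big]\,\mu(\mathrm d\ell),\qquad \ell(\theta)>1 .
$$
The outcome that $F(\theta)=1$ with no active piece has probability at most $\exp[-\mu\{H(\theta,1)\setminus\mathcal E\}]$. For a fresh copy of $\Pi$, both expressions are exact with $\mathcal E$ empty.

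In a clean record all points are regular, the evaluated ones by assumption. By (A1), the ratio of the two kernels at a draw is then at most
$$
\exp\big[\mu\{H(\theta,F(\theta))\cap\mathcal E\}\big]\le e^{n\gamma}.
$$
Multiplying the kernel for a prior point and a fresh copy by $1_{F\le u}/\bar X(u)$ gives exactly an averaged draw. Hence, for any set $S$ of records,
$$
\operatorname{pr}(S\cap\text{clean}\cap G)\le e^{O(n\varepsilon)}E_0(J\,1_{S\cap\text{clean}})
\le e^{O(n\varepsilon)+n^2\gamma}\operatorname{pr}_{\rm av}(S),
$$
where $\operatorname{pr}_{\rm av}$ is the law in the averaged experiment. It follows that $\operatorname{pr}(S)\le\operatorname{pr}_{\rm av}(S)+O(n^{-1})$ for every $S$. ∎

## Appendix 3

### Proof of Lemma 3

Fix $A$, and take an algorithm with worst-case risk $r$. Let $\hat\vartheta$ be the projection of $\{\log\bar X_0(1)-\log\widehat Z\}/h$ on $[-An^{-1/2},An^{-1/2}]$. By (i) and Lemma 2, with probability $1-o(1)$ the random likelihood belongs to $\mathcal M(d,h)$ and satisfies
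$$
\log Z=\log\bar X_0(1)-\vartheta h+o(hn^{-1/2}).
$$
On this event, $n^{1/2}|\hat\vartheta-\vartheta|\le n^{1/2}|\log\widehat Z-\log Z|/h+o(1)$. Since $n(\hat\vartheta-\vartheta)^2\le4A^2$ always, the total variation bound in Lemma 2 gives, uniformly in $\vartheta$,
$$
nE_{\rm av}(\hat\vartheta-\vartheta)^2\le\{(nr)^{1/2}/h+o(1)\}^2+o(1).
$$

The van Trees inequality (Gill & Levit, 1995) applies to an absolutely continuous prior density that vanishes at the ends of its interval. It bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the information of the prior.

Take the prior density proportional to $(1-n\vartheta^2/A^2)^2$, whose information is $10n/A^2$. The scores of successive answers are martingale differences, so by (ii) the total information is at most $n\{1+o(1)\}$. Therefore
$$
\liminf nR/h^2\ge(1+10/A^2)^{-1}.
$$
Letting $A\to\infty$ completes the proof. ∎

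## Appendix 4

### Proof of Theorem 2

We apply Lemma 3 to the family (7). Since $|\vartheta|h\le A$, we have $\Lambda\le h-1$ on $B$, and so $\bar X\ge e^{1-h}$.

Take $m=h+12\log n$. The first condition in (5) holds for large $d$ because $(3/4)^{a/2}\le n^{-14}$ and $2m\le n$. The second holds because $h+\log n=o(d)$. The third holds because $e^{-m}=\gamma e^{-h}$. The condition for evaluations also holds.

Put $D=d/a$, so that $h=o(D)$, and let $S=|\theta|^a$. In an averaged draw at level $u$, the density of $S$ on $(0,1)$ is proportional to
$$
s^{D-1}\exp\{-(1+\vartheta)h'u^{-a}s\}.
$$
Its logarithmic derivative is at least $D/2$ for large $d$. Hence $1-S$ is stochastically smaller than an exponential variable of rate $D/2$, and $E(1-S)^2\le8/D^2$. At level $1$ this gives
$$
\partial_\vartheta\log\bar X(1)=-h'ES=-h\{1+o(1)\},
$$
which proves (i).

For (ii), we supply the algorithm with the entire record. The first term of (6) is at most $8h^2/D^2=o(1)$, and the second is at most $(1+\vartheta)^{-2}$. Because $\mu_\vartheta=(1+\vartheta)\mu_0$, the law of the active piece given $(\theta,F)$ does not depend on $\vartheta$, so that piece adds no information.

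An evaluation at $\theta$ has likelihood proportional to $(1+\vartheta)^Ie^{-(1+\vartheta)Y}$, where $I$ indicates a new piece and $Y=\mu_0\{H(\theta,F(\theta))\setminus\mathcal E\}$. This is the likelihood of a censored exponential observation of rate $1+\vartheta$, whose information is at most $(1+\vartheta)^{-2}$. Thus (ii) holds. ∎

## Appendix 5

### Proof of Theorem 1

Along any subsequence with $h\le d^{9/10}$, Theorem 2 applies, and $R_{\rm draw}\ge R_{\rm full}$. We may therefore assume that $h>d^{9/10}$, and apply Lemma 3 to the family (8). Levels are indexed by $t$, so level $u=1$ corresponds to $t=t_1$. Constants may depend on $k$ and $A$, and all estimates are uniform in $\vartheta$ and in the level. Recall that $|\vartheta|h\le A$, and that
$$
h^2D^{-k}\le d^{\,p-k/2}\to0 .
$$

*Step 1: the function $\chi$.* Since $\xi$ has a density, $\chi$ is continuously differentiable, with $0\le\chi\le h$ and $0\le\chi'\le1$. For independent gamma variables $G,G'$ of shape $s$ and for $y>0$, Chernoff's bound gives
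$$
\operatorname{pr}(G>e^yG')\le\inf_{0<v<1}\{(1-v)(1+ve^y)\}^{-s}=\{\cosh(y/2)\}^{-2s}.
$$
It follows that
$$
\operatorname{pr}(|\xi|>t_0)\le2k[\cosh\{t_0/(kd)\}]^{-a}\le2k\exp(-cd^{1/10}).
$$
As $h$ is at most polynomial in $d$ and $t_0=o(h)$,
$$
\sup_{t\le0}\{\chi(t)+\chi'(t)\}\to0,\qquad \chi(t_1)\sim h. \tag{A5}
$$

*Step 2: the conditions of Lemma 2.* Since $|P|\le CQ$ on $[0,\infty)$, for large $d$ we have
$$
Dx/(2k)\le\Lambda\le2DQ(x).
$$
The set $\{x\le1\}$ has prior mass $e^{-t_+}$, and $Q(1)\le1$. Hence $\bar X\ge e^{-t_+-2D}$ at level $t$. At $t=t_1$ this exceeds $e^{1-h}$.

For $t\ge0$, changing variables to $x$ gives
$$
\int e^{-\Lambda/2}\,\mathrm d\pi\le e^{-t}\int_0^\infty Dx^{D-1}e^{-Dx/(4k)}\,\mathrm dx\le e^{-t}(4k)^D .
$$
For $t<0$ the left-hand side is at most $1$. Take $m=d/16$. As $\max(m,\Lambda)\ge(m+\Lambda)/2$, the integral in (5) is at most $e^{-d/32+CD}\bar X$. All three conditions in (5) now hold for large $d$, because $a=D=d^{1/2}$ and $n\le d^p$.

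*Step 3: concentration of the radius.* In an averaged draw at level $t$, the variable $z=\log x$ has density proportional to
$$
\exp\{-DV(z)-\vartheta\chi(t)P(e^z)\}\,1_{z\le t/D},\qquad V(z)=Q(e^z)-Q(1)-z .
$$
The function $V$ is convex, with $V(0)=V'(0)=0$ and $V''(0)>0$. Thus $V(z)\ge c\min(z^2,|z|)$ everywhere, and $V(z)\le Cz^2$ on $[-1,1]$. Since $P$ and $Q$ have the same degree, $|P(e^z)|\le C\{1+V(z)\}$.

For large $d$, the exponential above therefore lies between $ce^{-2DV}$ and $Ce^{-DV/2}$. If $t\ge0$, integration over $[-D^{-1/2},0]$ shows that the normalising constant is at least $cD^{-1/2}$. Using $|1-e^z|\le|z|e^{|z|}$, we obtain, for each fixed $r>0$,
$$
E|1-x|^r\le C_rD^{-r/2}\qquad(0\le t\le t_1). \tag{A6}
$$
At level $t_1$, (A5) and (A6) give
$$
\partial_\vartheta\log\bar X=-\chi(t_1)EP(x)=-h\{1+o(1)\}.
$$
Together with Step 2, this proves (i).

*Step 4: information in the position.* The algorithm sees only $(\theta,F)$, so it remains to bound (6). Its first term is $\chi(t)^2\operatorname{var}P(x)$. For $t\ge0$, (A6) bounds this by
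$$
h^2E(1-x)^{2k}\le Ch^2D^{-k}=o(1).
$$
For $t<0$ we have $0\le x\le1$, so the term is $o(1)$ by (A5).

*Step 5: information in the likelihood value.* Put $q(x)=xQ'(x)=k^{-1}\sum_{j=1}^kx^j$. On the $t$ scale the hazard is
$$
\partial_t\Lambda=q(x)(1+\vartheta\psi),\qquad
\psi=\chi'(t)\frac{P(x)}{q(x)}+\frac{\chi(t)}D\,\frac{xP'(x)}{q(x)} .
$$
Both ratios are bounded on $(0,\infty)$. Hence $|\vartheta\psi|\le C|\vartheta|(1+h/D)=o(1)$ uniformly. The second term of (6) is therefore $\{1+o(1)\}E(1_{F>1}\psi^2)$, with $\psi$ and $x$ evaluated at $\theta$ and at the observed level $T=t_1-(d/2)\log F$.

On $\{T<0\}$, we have $\psi=o(1)$ uniformly, by (A5). For $0\le s<t_1$, the law of $\theta$ given $T=s$ is that of an averaged draw at level $s$, reweighted by the hazard $q(x)\{1+o(1)\}$. Under the unweighted law, $Eq(x)\to1$ by (A6). Also $q(x)\le C(1+|1-x|^k)$. Consequently (A6) remains valid, with other constants, conditionally on $T=s$.

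The function $P/q$ is bounded and smooth, and equals $1$ at $x=1$. Moreover $x/q(x)\le k$ and $P'(x)=k(1-x)^{k-1}$. Thus
$$
|\psi|\le1+C|1-x|+C(h/D)|1-x|^{k-1},
$$
and Minkowski's inequality gives
$$
\{E(\psi^2\mid T=s)\}^{1/2}\le1+CD^{-1/2}+ChD^{-(k+1)/2}=1+o(1).
$$
The information (6) is therefore at most $1+o(1)$ at every level. For fixed $d$, both $\partial_\vartheta\Lambda$ and $\psi$ are bounded on $B\times(-\infty,t_1]$, so the densities are continuously differentiable in $\vartheta$ with centred scores. This proves (ii), and Lemma 3 gives the theorem. ∎
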